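# The Integrality Gap of Hitting Cycles of Length Divisible by m

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Fix an integer $m\ge 1$, and call a cycle a *zero cycle* if its length is divisible by $m$. Given a simple graph $G=(V,E)$ with vertex costs $c_v\ge 0$, we look for a cheapest *transversal*, that is, a vertex set meeting every zero cycle. Writing $\mathcal C_m$ for the family of zero cycles, the covering relaxation is

$$\begin{aligned}\min\quad & c^Tx && (\mathrm P_m)\\ \text{s.t.}\quad & x(C)\ge 1\quad\forall C\in\mathcal C_m\\ & x\ge 0.\end{aligned}$$

Its integrality gap on $n$-vertex graphs is $\Omega(\log n)$: take a cubic graph of logarithmic girth and replace each edge by a path of length $m$. For unit costs this is tight [4], and the gap is bounded on every proper minor-closed class. The second fact is shown for $m=2$ in [1]. It holds for all $m$, because large treewidth forces a zero cycle [13], so that the theorem of Fomin, Saurabh and Thilikos [7] reduces it to the easy case of bounded treewidth.

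Less is known for arbitrary costs. For $m=2$ the gap is $\Theta(\log n)$ in general [6] and constant in planar graphs [1, 8]. The manuscript [1] suggests that it is bounded on every proper minor-closed class. We ask whether the modulus matters: *for which $m$ does this hold?* It holds exactly when $m$ divides four.

**Theorem 1.1.** *With arbitrary vertex costs, the following hold.*

*(a) If $m\in\{1,2,4\}$, the gap of $(\mathrm P_m)$ on $K_t$-minor-free graphs is $O(\log t)$.*

*(b) For every other $m$, the gap is $\Omega(\log n/\log\log n)$ on $n$-vertex graphs that have treewidth at most $4$ and no $K_{3,7}$ minor.*

*(c) For $m=3$, the gap is $O(\log n/\log\log n)$ on every proper minor-closed class. The same bound holds for every odd prime $m$ on graphs that exclude a fixed $K_{3,s}$ as a minor.*

The girth example shows that (a) is best possible. For $m=3$, parts (b) and (c) determine the order of the gap on every proper minor-closed class that contains the graphs of treewidth $4$. We prove no upper bound for composite $m\neq4$. The graphs in (b) are not planar, and we leave open whether the planar gap is bounded for all $m$.

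The number four arises as follows. Shortcutting a path through a vertex of high degree, using two attachments of the same kind, changes its length by an element of $2\mathbb Z_m$. Two such vertices always allow a total change of zero precisely when $|2\mathbb Z_m|\le2$. In a minor-closed class, we can round at constant cost while protecting short connections against the loss of one vertex. Protecting them against the loss of two costs a factor $\log n/\log\log n$.

Throughout, the *weight* $x(H)$ of a subgraph is the sum of $x$ over its vertices, and $\operatorname{dist}_G(u,v)$ is the least weight of a $u$–$v$ path in $G$. The *length* of a path or cycle is its number of edges. We assume $t\ge3$.

## 2 Large gaps in graphs of treewidth four

Suppose that $m\nmid4$, and let $k\ge2$. We define graphs $G_h$ with two terminals.

The graph $G_0$ is a path of length $m$ between its terminals. One of its inner vertices is declared *cheap*. To build $G_h$, take a cycle $v_1\dots v_{2k}$, called the *rim*, and replace each of its edges by a copy of $G_{h-1}$. Add a vertex $a$ adjacent to the $v_i$ with $i$ odd, and a vertex $b$ adjacent to the $v_i$ with $i$ even. Finally, attach a path of length $m-2$ from $b$ to a new vertex $b'$. The terminals are $a$ and $b'$. Paths joined alternately to two vertices also appear in the edge-Erdős–Pósa counterexamples of [3].

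By induction, every path between the terminals has length $0\pmod m$ and contains a cheap vertex. Consider a cycle of $G_h$ that is not contained in one copy of $G_{h-1}$. Modulo $m$, its length is twice the number of its vertices in $\{a,b\}$. As $m$ divides neither $2$ nor $4$, it is a zero cycle exactly when it goes around the rim. Hence every zero cycle contains at least $2k$ cheap vertices.

Let $h=2k$. Give cost $1$ to the $N=(2k)^{h}$ cheap vertices and cost $N$ to all others. Placing $1/(2k)$ on each cheap vertex is feasible for $(\mathrm P_m)$ and costs $N/(2k)$.

Now let $S$ be a transversal consisting of cheap vertices. If a copy of some $G_j$ has a cheap vertex outside $S$, then by induction its terminals are joined inside it by a path avoiding $S$. So on every rim, $S$ contains all cheap vertices of one of the $2k$ copies. At most $(2k-1)^h\le N/e$ cheap vertices therefore lie outside $S$. The gap is at least $2k(1-1/e)>k$, while $G_h$ has at most $(m+1)(2k+1)^{2k}$ vertices.

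Lastly, $G_h$ is a subgraph of a graph obtained by gluing, along edges, cycles and copies of the join of $K_2$ with a cycle. These pieces have treewidth at most $4$. They are also toroidal, each being a planar graph plus one edge. Since $K_{3,7}$ is 3-connected and not toroidal, it is not a minor of $G_h$. This proves Theorem 1.1(b).

## 3 Divisors of four in minor-closed graphs

### 3.1 Ideas and a first attempt

We cut the graph into pieces that have light connections. We then show that a zero cycle in a piece could be turned into one that violates its constraint.

Our starting point is a theorem of Conroy and Filtser [5]. There is a constant $\gamma_0\in(0,1]$ such that, for every $K_t$-minor-free graph with edge lengths and every $\Delta>0$, the following random partition of $V$ exists. Each part has diameter at most $\Delta$ in the shortest-path metric, and each ball of radius $\gamma\Delta$ with $\gamma\le\gamma_0$ is split with probability $O(\gamma\log t)$.

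**Lemma 3.1.** *Let $G$ be $K_t$-minor-free, $x,c\ge0$ and $\delta>0$. There is a set $S$ of cost $O(\delta^{-1}\log t)\,c^Tx$ such that $\operatorname{dist}_G(u,v)\le\delta$ whenever $u,v$ lie in one component of $G-S$.*

*Proof.* Use edge lengths $(x_u+x_v)/2$ and $\Delta=\delta/2$. Put $v$ in $S$ if $x_v>\gamma_0\Delta$, or if the ball of radius $x_v$ around $v$ is split. The expected cost is as claimed. Each edge lies in the ball of its heavier end, so each component of $G-S$ lies in one part. □

We need a version for pairs of disjoint paths. Related rounding problems in general graphs are studied as 2-route cuts [2]. The labels in the proof are adapted from the algorithm of Suurballe and Tarjan [12].

**Lemma 3.2.** *Under the same assumptions, there is a set $S$ of cost $O(\delta^{-1}\log t)\,c^Tx$ such that any two edges of a 2-connected subgraph of $G-S$ lie on a cycle of $G$ of weight at most $\delta$.*

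*Proof.* It suffices to obtain weight $O(\delta)$. Delete the set from Lemma 3.1, and treat each remaining component $Q$ as follows.

Choose $r\in Q$, and let $T$ be a tree of lightest paths in $G$ from $r$ to the vertices of $Q$. Put $d(v)=\operatorname{dist}_G(r,v)\le\delta$ for $v\in T$. For each edge $uw$ of $T\cup G[Q]$, in both directions, let

$$\ell(u,w)=d(u)+x_w-d(w).$$

Then $0\le\ell(u,w)\le x_u+x_w$, and $\ell(u,w)=0$ if $u$ is an ancestor of $w$. The weight of a path is at most $\delta$ plus the sum of $\ell$ along it.

Let $T(uw)$ be the vertex set of the $u$–$w$ path in $T$, without its highest vertex. Form a digraph on $V(T)$ with

- an arc $y\to w$ of *type* $(u,w)$ and value $\ell(u,w)$, for each such $(u,w)$ and each $y\in T(uw)$;
- an arc of value $4\delta$ from each vertex to each of its children.

Let $\lambda(v)$ be the least value of a path from $r$ to $v$ in this digraph. Choose $\theta\in[0,\delta)$ uniformly, and give $v$ the *level* $\lfloor(\lambda(v)+\theta)/\delta\rfloor$. Only $r$ has level $0$. Delete $v\in Q$ if a multiple of $\delta$ lies within $2x_v$ of $\lambda(v)+\theta$. This happens with probability at most $4x_v/\delta$.

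The *anchor* of $v\ne r$ is its nearest ancestor of smaller level. Vertices with the same level and the same anchor form a *class*.

*Claim 1. Every surviving edge of $G[Q]$ lies in a class or joins a vertex to its anchor.*

Let $uw$ be such an edge and $\tau=\min_{y\in T(uw)}\lambda(y)$. We first show that no vertex of $T(uw)$ has smaller level than $w$. This is clear if $\lambda(w)\le\tau$. Otherwise $\ell(u,w)>0$, so $u\in T(uw)$, and both $\lambda(u)$ and $\lambda(w)$ lie in $[\tau,\tau+x_u+x_w]$. The heavier end survives, so this interval lies within one level.

If $u$ and $w$ have equal levels, it follows that they have the same anchor. If $u$ has the smaller level, then $u\notin T(uw)$, and $u$ is the anchor of $w$. This proves the claim.

*Claim 2. A vertex $w$ and its anchor $h$ are adjacent or lie on a cycle of weight $O(\delta)$.*

Let $b$ be the child of $h$ whose subtree $T_b$ contains $w$, and assume $w\ne b$. The level of $b$ is at least that of $w$, so $\lambda(b)>\lambda(w)-\delta$. Moving up the tree shows that $\lambda(b)\le\lambda(y)+2\delta$ for all $y\in T_b$. Thus the final segment inside $T_b$ of an optimal $r$–$w$ path has value less than $3\delta$, and all its arcs have types.

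The arc entering this segment either has a type $(u,w')$ with $u\notin T_b$, or is the arc of value $4\delta$ into $b$. In the second case, the next arc has such a type. Starting from the last arc of this kind, we obtain edges $u_1w_1,\dots,u_kw_k$ with $w_k=w$, all of whose ends except $u_1$ lie in $T_b$. They satisfy

$$w_{i-1}\in T(u_iw_i)\quad(i\ge2),\qquad \sum_{i\ge2}\ell(u_i,w_i)<3\delta .$$

Direct $hb$ and $T_b$ downwards. Add the path of $T$ from $h$ to $u_1$, directed towards $u_1$, and all arcs $u_iw_i$. We show that no vertex $z\notin\{h,w_i\}$ separates $h$ from $w_i$ in this digraph.

This is clear for $i=1$. For $i>1$, such a $z$ would lie on the tree paths from $b$ to both $u_i$ and $w_i$, and hence strictly above $w_{i-1}$. By induction we can reach $w_{i-1}$ while avoiding $z$. From there we descend to $w_i$ or to $u_i$, a contradiction.

By Menger's theorem, $h$ and $w$ are adjacent or are joined by two internally disjoint directed paths. Each such path has weight at most $6\delta$. This proves the claim.

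Finally, for each class $K$ with anchor $h$, apply Lemma 3.1 to $G-h$ with the costs outside $K\cap Q$ set to zero. Delete the chosen vertices of $K\cap Q$. These sets are disjoint, so the total expected cost is as required.

Let $U$ be a surviving 2-connected subgraph. Let $K$ be a class of largest level meeting $U$, and let $h$ be its anchor. Since $U-h$ is connected, Claim 1 gives $V(U)\subseteq K\cup\{h\}$.

Given two edges $e,f$ of $U$, add to them the edge or cycle from Claim 2 for each of their ends other than $h$. Removing $h$ from this graph leaves at most two components. If there are two, join them by a path of weight at most $\delta$ in $G-h$. The result is 2-connected and has weight $O(\delta)$, so it contains the required cycle. □

A *$\delta$-bundle* is a union of cycles, each of weight at most $\delta$, that share an edge $e_0$. It is *feasible* if all its zero cycles have weight at least $1/2$.

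**Corollary 3.3.** *Let $G$ be $K_t$-minor-free and $\delta\le1/2$. Suppose that, for all weights $x'$ and costs $c'$, every feasible $\delta$-bundle in $G$ has a transversal of cost at most $\alpha\,c'^Tx'$. Then the gap of $(\mathrm P_m)$ on $G$ is at most $\alpha+O(\delta^{-1}\log t)$.*

*Proof.* Apply Lemma 3.2 to an optimal solution $x$. Each 2-connected block $U$ of $G-S$ lies in a $\delta$-bundle. By rooting the block forest, choose vertices $r_U\in U$ so that the sets $V(U)-r_U$ are disjoint.

For the bundle of $U$, set the costs outside $U$ to zero, and give $r_U$ weight zero and a prohibitive cost. The bundle remains feasible because $x_{r_U}\le\delta$. Its transversal, restricted to $U$, costs at most $\alpha\sum_{v\in U-r_U}c_vx_v$. Now sum over the blocks. □

This already proves Theorem 1.1(a) for $m\le2$. Take $\delta=1/5$. For $m=1$ no bundle is feasible. For $m=2$, the union of two distinct cycles through $e_0$ contains three internally disjoint paths with common ends, and hence an even cycle. A feasible bundle is therefore a single odd cycle, and we may take $\alpha=0$.

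### 3.2 Dealing with heavy zero cycles

For larger $m$, feasible bundles can be complicated. From now on $m$ is $4$ or an odd prime, so the group $2\mathbb Z_m$ has prime order $q$, where $q=2$ or $q=m$. We use the fact that any $|\Gamma|$ elements of a finite abelian group $\Gamma$ have a nonempty subfamily with sum zero.

Let a cycle $C$ share at least two vertices with a graph $J$. An *ear* is a nontrivial subpath of $C$ that has its ends in $J$ but no edge or inner vertex in $J$. A graph is *robust* if it is not bipartite and at most one vertex lies on all its odd cycles.

**Lemma 3.4.** *For every $N$ there is $M=M(m,N)$ with the following property. Let $J$ be 2-connected, and suppose that*

*(i) $J-Z$ has at most $N$ components whenever $|Z|<q$, and*

*(ii) if $m=4$, then $J$ is bipartite or robust.*

*If a zero cycle $C$ shares at least two vertices with $J$, then $J\cup C$ has a zero cycle using at most $M$ ears.*

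Condition (ii) is needed. If each rim edge of a Möbius ladder is replaced by a path of length four, the rim is the only zero cycle. Yet the graph stays 2-connected when many well-spaced rim paths are removed.

*Proof.* Treat each ear as a single edge that remembers its length. Replace $C$ by a zero cycle with fewest ears, let $F$ be its set of ears, and put $H=J+F$. Then

$$\text{every zero cycle of $H$ contains all of $F$.}\tag{$*$}$$

Suppose that $|F|$ is very large. Below, "long" and "many" refer to quantities that tend to infinity with $|F|$.

**Finding a strip.** This step follows the usual regularisation of linear decompositions; see [10]. By Thomassen [13] and the grid theorem, graphs without zero cycles have treewidth bounded in terms of $m$. By $(*)$, $H$ therefore has bounded treewidth and bounded branchwidth.

A *chain* is an ordered partition $E_0,\dots,E_{L+1}$ of $E(H)$ in which each of $E_1,\dots,E_L$ meets $F$. Its *cut* $X_i$ consists of the vertices incident with both $E_0\cup\dots\cup E_i$ and a later part. Keeping only some cuts and merging the parts between them gives another chain. In a branch decomposition, the subtree spanned by $F$ has a path with many branching nodes. This gives a long chain whose cuts have size at most a constant $r$.

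Divide this chain into many long runs, separated by at least one part. If some run contains $r$ disjoint paths between its first and last cuts, keep that run. Otherwise, Menger's theorem gives a cut of size less than $r$ in each run. These cuts form a long chain, and we repeat with $r-1$.

We end with a long chain and disjoint $X_0$–$X_L$ paths in $E_1\cup\dots\cup E_L$, such that each cut consists of one vertex from each path. By discarding cuts, we may assume that each path is either a single vertex, called a *hub*, or meets the cuts in distinct vertices, in which case it is a *track*. Passing to a long run, we may also assume that no edge of $C$ in $E_1,\dots,E_L$ is incident with a hub.

Let $H_i$ be the graph formed by $E_i$, with the hubs deleted. Its components partition the tracks into groups. Apply Ramsey's theorem to pairs of cuts. We may then assume that this partition does not depend on $i$, and that for each group the following do not depend on $i$ either:

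- the set of hubs joined to its component by edges of $E_i$;
- whether its component contains an edge of $F$;
- whether $J$ has, within its component, as many disjoint $X_{i-1}$–$X_i$ paths as the group has tracks.

Following $C$ from an edge of $F$ in $H_i$ leads to a track. So some group has components $W_1,\dots,W_L$ that all meet $F$. We call them *pieces*. Let the group have $k$ tracks, let $Y_i$ be their vertices in $X_i$, and let $Z$ be the set of hubs joined to the pieces.

Consecutive pieces meet in $Y_i$, and other pairs of pieces are disjoint. Their union is attached to the rest of $H$ only through $Y_0$, $Y_L$ and $Z$.

**One track.** Let $k=1$ and $Y_i=\{y_i\}$. In each $W_i$, the cycle $C$ is a $y_{i-1}$–$y_i$ path. Let $R$ be the union of these paths. If $J$ also has such a path in each $W_i$, substitute it in a nonempty set of pieces whose length changes sum to zero modulo $m$. This contradicts $(*)$. Hence $y_1,\dots,y_{L-1}$ lie in distinct components of $J-Z$, and (i) gives $|Z|\ge q$.

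For each $z\in Z$ and each $i$, take a *spoke*: a path from $z$ through $W_i$ that meets $R$ only at its end. Choose many pairwise nonconsecutive indices $i<L$ at which, for each $z$, the spoke has the same length $\sigma_z$ and ends at the same position $p_z$ on $R$, both modulo $m$.

Choose distinct $z_1,\dots,z_a\in Z$, $a\ge1$, with $\sum_j2\sigma_{z_j}\equiv0$, and put $z_{a+1}=z_1$. For each $j$, use the spoke of $z_j$ at the $(2j-1)$th chosen index and the spoke of $z_{j+1}$ at the $2j$th, and join them along $R$. This gives a cycle of length

$$\sum_j\big(\sigma_{z_j}+p_{z_{j+1}}-p_{z_j}+\sigma_{z_{j+1}}\big)\equiv0\pmod m.$$

It has no edge in $W_L$, contrary to $(*)$.

**Several tracks.** Let $k\ge2$. A *rung* is a path in a piece that joins two tracks and has no inner vertex on a track. Choose a set $I$ of many pairwise nonconsecutive indices below $L$ at which rungs realise the same spanning tree on the tracks, with the same lengths and end positions modulo $m$. If $Z\ne\emptyset$, we require the same of a spoke from a fixed hub to a fixed track, again with no inner vertex on a track.

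Two corresponding rungs, of length $\rho$ modulo $m$, form with their tracks a cycle of length $2\rho$ modulo $m$. By $(*)$, $2\rho\not\equiv0$, so $2\rho$ generates $2\mathbb Z_m$. A path along one track can be *diverted* through these two rungs and the other track. This changes its length by $2\rho$.

Suppose that $k\ge3$ or $Z\neq\emptyset$. Then some track $P$ has rungs to a track $P'$, and also has spokes or rungs to a third track. The first and last of the latter give a cycle along $P$ that avoids $P'$ and has length in $2\mathbb Z_m$. At most $q-1$ diversions through $P'$ make it a zero cycle, contrary to $(*)$. Hence $k=2$ and $Z=\emptyset$.

For a cycle $D$ of $H$ and $1\le i<L$, let $\kappa_i(D)$ count the vertices of $Y_i$ that have exactly one edge of $D$ in $W_i$. By the handshake lemma, its parity does not depend on $i$. Say that $D$ *passes once* if it is odd.

A *stretch* is a union $W_{i+1}\cup\dots\cup W_j$ with $1\le i<j<L$. If $D$ passes once, its edges in a stretch form a single $Y_i$–$Y_j$ path. We may replace this path by any path in the stretch that has the same ends and avoids the other two vertices of $Y_i\cup Y_j$.

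**Case 1: $J$ has two disjoint $Y_{i-1}$–$Y_i$ paths in each piece.** We may take the tracks to lie in $J$.

If $C$ passes once, choose $m$ disjoint stretches of three pieces each. Each has a replacement path that follows the tracks and uses at most one rung, in the middle piece. This path avoids the edges of $F$ in the first piece. A nonempty set of replacements with total change zero contradicts $(*)$.

Otherwise $\kappa_i(C)\in\{0,2\}$ for all $i$. A cycle has no proper nonempty edge set in which all degrees are even. Hence $\kappa_i(C)=0$ for at most one $i$. For the same reason, in at most one piece does $C$ consist of a path joining the two vertices of $Y_{i-1}$ and a path joining those of $Y_i$.

So there are $2m$ consecutive pieces in each of which $C$ consists of two disjoint $Y_{i-1}$–$Y_i$ paths. Substituting the paths of $J$ in a piece changes the length, and may swap the pairing of the ends. A nonempty set of substitutions with sum zero in $\mathbb Z_m\times\mathbb Z_2$ gives a single zero cycle, contrary to $(*)$.

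**Case 2: $J$ has two such paths in no piece.** Apply Menger's theorem in $W_2$ and $W_{L-1}$. As $J$ is 2-connected, we obtain vertices $z\in W_2$ and $z'\in W_{L-1}$ that split $J$ into an inner graph $J_1$ and an outer graph $J_2$, sharing only $z$ and $z'$. A $z$–$z'$ path in $J_1$ and one in $J_2$ together form a cycle $D$ that passes once.

We can choose $D$ with length in $2\mathbb Z_m$. This needs proof only for $m=4$. If every choice were odd, then within each of $J_1$ and $J_2$ all $z$–$z'$ paths would have the same parity. Both graphs would be bipartite, since an odd cycle can be joined to $\{z,z'\}$ by two disjoint paths. Then $J$ would have odd cycles, all containing $z$ and $z'$, contrary to (ii).

Choose $m-1$ disjoint stretches, each with three indices of $I$ among its inner pieces. In each, use one rung to change tracks if necessary, and the other two for an optional diversion. This gives two replacement paths whose lengths differ by $2\rho$. One of them changes the length of $D$ by a nonzero residue.

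The subset sums of $m-1$ nonzero residues include all of $2\mathbb Z_m$. For prime $m$ this follows from the Cauchy–Davenport theorem. For $m=4$, either one residue is $2$ or two are equal and odd (compare [9, Lemma 1]). So $D$ can be changed into a zero cycle that avoids the edges of $F$ in $W_L$. This contradicts $(*)$. □

**Corollary 3.5.** *Let $B$ be a feasible bundle. Suppose that every set of at most $2M$ vertices of $B$ lies in a 2-connected subgraph $J\subseteq B$ that satisfies (i) and (ii) and has weight less than $1/4$. Then $B$ has no zero cycle.*

*Proof.* Let $C$ be a lightest zero cycle, of weight $w\ge1/2$. Choose between $2$ and $2M$ of its vertices whose removal leaves paths of weight at most $w/(2M)$, and take $J$ containing them. Lemma 3.4 gives a zero cycle of weight less than $1/4+w/2\le w$, a contradiction. □

### 3.3 Dealing with odd cycles when m = 4

For $m=4$, every 2-connected graph satisfies (i) with $N=1$. Fix the corresponding $M$ and a constant $\delta$ with $(2M+7)\delta<1/4$.

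In a bipartite $\delta$-bundle, we can take $J$ to be a union of at most $2M$ of the defining cycles. Corollaries 3.5 and 3.3 then show that *the gap is $O(\log t)$ on bipartite $K_t$-minor-free graphs*. We reduce the general case to this one. The next lemma uses the capacity truncation familiar from multiroute flows [11].

**Lemma 3.6.** *Suppose that any two disjoint $X$–$Y$ paths have total weight more than $\delta$. Then a set $S$ of cost at most $2c^Tx/\delta$, together with at most one further vertex, meets all $X$–$Y$ paths.*

*Proof.* Let $\gamma$ be the least cost of a set that meets all these paths together with at most one further vertex. Assume $\gamma>0$, and give each vertex $v$ capacity $\min\{c_v,\gamma/2\}$. Every $X$–$Y$ separator has capacity at least $\gamma$, whether or not it contains two vertices of cost above $\gamma/2$.

So there is a flow of value $\gamma$. Scaled by $2/\gamma$, it has value $2$, vertex loads at most $1$, and weight at most $2c^Tx/\gamma$. Integrality of minimum-cost flows gives $\delta<2c^Tx/\gamma$. □

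Let $B$ be a feasible $K_t$-minor-free $\delta$-bundle. Suppose first that it has a robust subgraph of weight at most $5\delta$. One or two 2-connected blocks of that subgraph already form a robust graph. Add these blocks to $J$, each with a defining cycle through one of its edges. Corollary 3.5 then shows that $B$ has no zero cycle. We may therefore assume that

$$\text{every robust subgraph of $B$ has weight more than }5\delta,\tag{1}$$

and that $B$ is not bipartite.

A tree of lightest paths from an end of $e_0$ has an odd fundamental cycle. So $B$ has an induced odd cycle $p_1\dots p_l$ of weight at most $2\delta$. By (1), the path $p_1\dots p_{l-1}$ meets all odd cycles of weight at most $2\delta$. Let $P=p_1\dots p_j$ be its shortest initial segment with this property. Then $P$ is induced, and some odd cycle $O$ of weight at most $2\delta$ meets $P$ only in $p_j$.

Apply Lemma 3.1 to $B-P$, obtaining $S_1$. The graph $R=B-P-S_1$ is bipartite. Indeed, join a root in each component to all its vertices by paths of weight at most $\delta$ in $B-P$, and colour by the parity of these paths. A monochromatic edge would give an odd cycle of weight at most $2\delta$ that avoids $P$.

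Colour $P$ properly as well. Let $X$ consist of the vertices of $R$ with a neighbour on $P$ of the opposite colour, and $Y$ of those with a neighbour on $P$ of the same colour. An odd cycle of $B-S_1$ has an odd number of monochromatic edges, so it contains an $X$–$Y$ path of $R$. Conversely, every $X$–$Y$ path of $R$ closes along $P$ to an odd cycle.

Two disjoint such paths of total weight at most $\delta$ would give two odd cycles that, together with $O$, violate (1). Lemma 3.6 thus yields a set $S_2$ and a vertex $z$ such that $B'-z$ is bipartite, where $B'=B-S_1-S_2$.

Split $z$ into two copies according to the colours of its neighbours in a bipartition of $B'-z$. Both copies inherit its weight and cost. The resulting graph $B''$ is bipartite and $K_{t+1}$-minor-free, and every even cycle of $B'$ is a cycle of $B''$.

A cycle through both copies comes from two odd cycles meeting only in $z$, so by (1) its weight exceeds $5\delta$. Every other zero cycle of $B''$ has weight at least $1/2$. Hence $x/(5\delta)$ is feasible for $(\mathrm P_4)$ on $B''$, and the bipartite case gives a transversal of $B''$ of cost $O(\log t)\,c^Tx$.

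Adding $S_1\cup S_2$ gives a transversal of $B$ whose cost has the same order. By Corollary 3.3, the proof of Theorem 1.1(a) is complete.

## 4 Analysis for odd primes

Let $m$ be an odd prime. Condition (ii) is now void, but (i) requires light connections that survive the removal of two vertices.

**Lemma 4.1.** *Let $k\ge3$ be an integer, $\delta>0$ and $\varepsilon=\delta/(8k+8)$. Let $B$ be a $K_t$-minor-free $\varepsilon$-bundle with at most $n$ vertices. There is a set $S$ of cost*

$$O\Big(\frac{\log t}{\delta}\Big(1+\frac{\log n}{\log k}\Big)\Big)\,c^Tx$$

*such that, for every pair $Z$ of vertices, any two vertices in one component of $B-S-Z$ have distance at most $2\delta$ in $B-Z$.*

*Proof.* For $v\notin Z$, let $d_Z(v)$ be the distance in $B-Z$ from $v$ to the ends of $e_0$, possibly infinite. Put

$$I_Z=\{v:d_Z(v)>2\varepsilon\},\qquad N_Z(v)=\{u:\operatorname{dist}_{B-Z}(u,v)\le2\varepsilon\}.$$

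Say that $Z$ *charges* $v$ if $d_Z(v)>4\varepsilon$ and $|N_Z(v)|<|I_Z|/k$. We first show that few pairs charge any one vertex.

For each vertex $u$, fix a defining cycle $D_u$ through $u$. If $u\in I_Z$, the component $R_u^Z$ of $D_u-Z$ containing $u$ has no end of $e_0$. So $Z\subseteq V(D_u)$, and $R_u^Z$ is the interior of an arc between the vertices of $Z$. The interior of the other arc is empty or contains an end of $e_0$.

Suppose that distinct pairs $Z$ and $Z'$ charge $v$. The paths $R_v^Z$ and $R_v^{Z'}$ intersect and are distinct. By symmetry, we may assume that some $a\in Z$ lies on $R_v^{Z'}$. Let $u\in I_Z$.

- If $R_u^Z$ meets $D_v$, it does so in $R_v^Z$, because $d_Z(u)>2\varepsilon$. Then $u\in N_Z(v)$.
- Otherwise, $R_u^Z$ avoids $Z'$ and contains a neighbour of $a$. Then $u\in N_{Z'}(v)$.

Thus $|I_Z|<|I_Z|/k+|I_{Z'}|/k$, that is, $|I_{Z'}|>(k-1)|I_Z|$. So at most $1+\log n/\log(k-1)$ pairs charge $v$.

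For each $Z$, apply Lemma 3.1 to $B-Z$, with weight zero on the vertices that $Z$ does not charge. The union $S$ of the resulting sets has the stated cost.

Fix $Z$. The vertices with $d_Z(v)\le4\varepsilon$ form a set of diameter at most $8\varepsilon$ in $B-Z$. Every other uncharged vertex has $N_Z(v)\subseteq I_Z$ and $|N_Z(v)|\ge|I_Z|/k$. A maximal disjoint family of these balls has at most $k$ members. Hence the uncharged vertices are covered by $k+1$ sets of diameter at most $8\varepsilon$.

Two vertices in one component of $B-S-Z$ are joined in $B-Z$ by a path whose charged vertices have weight at most $\delta$. Follow this path. On reaching one of the $k+1$ sets, take a shortcut to the last vertex of the path in that set. The resulting walk has weight at most $\delta+8(k+1)\varepsilon=2\delta$. □

**Lemma 4.2.** *Suppose that $m=3$, or that $B$ has no $K_{3,s}$ minor. If $B$ is feasible and $\delta$ is a sufficiently small constant, depending only on $m$ and $s$, then the set $S$ of Lemma 4.1 is a transversal.*

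*Proof.* Suppose that $C$ is a zero cycle of $B-S$. Break ties by infinitesimal positive edge weights under which distinct edge sets have distinct weights. Let $B_0$ be the union of the following subgraphs of $B$:

- for each edge $e$ of $C$, the lightest cycle through $e$ and $e_0$;
- for each pair $Z'$ and all $u,v$ in one component of $C-Z'$, the lightest $u$–$v$ path in $B-Z'$.

The cycles have weight at most $\delta$, and the paths at most $2\delta$. Each path forms a 2-connected graph together with cycles through its two ends. So $B_0$ is a feasible $4\delta$-bundle containing $C$. We verify the hypothesis of Corollary 3.5 for $B_0$, which gives a contradiction.

*Claim. For every pair $Z=\{a,b\}$, the graph $B_0-Z$ is covered by six sets, each of diameter at most $8\delta$ in $B_0-Z$.*

Let $Q$ be one of the chosen cycles or paths. A component of $Q-Z$ either contains a vertex of $C$ or an end of $e_0$, or else is the interior of an $a$–$b$ subpath of $Q$. In the latter case call the subpath *loose*. As $C-Z$ has at most two components, three sets cover all components of the first kind.

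Suppose that four loose paths have interiors at pairwise distance more than $\delta$ in $B_0-Z$. Let $R\subseteq Q$ be the heaviest of them. If $Q$ is a lightest path in $B-Z'$, one of the other three avoids $Z'$. If $Q$ is a cycle, the interior of its other $a$–$b$ arc meets at most one of the other three, and $R$ contains neither of the two prescribed edges.

In both cases, we can replace $R$ by a lighter loose path, contrary to the choice of $Q$. A maximal family of loose paths with interiors this far apart therefore has at most three members, and three more sets cover the remaining components. This proves the claim.

Let $X$ be a nonempty set of at most $2M$ vertices of $B_0$, where $M$ is fixed below. Let $J_0$ be a union of at most $2M$ defining cycles of $B_0$ that contains $X$. Call a pair *bad* for a graph if its removal leaves more than six components that meet $X$.

There are at most $|X|^3$ bad pairs for $J_0$. Indeed, if $\{a,b\}$ separates three vertices from one another, they lie on three internally disjoint $a$–$b$ paths. Then no other pair separates all three from one another.

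For each bad pair $Z$, join any two vertices of $X$ that lie in the same one of the six sets by a path of weight at most $8\delta$ in $B_0-Z$. We obtain a 2-connected graph of weight $O(M^5\delta)$ with no bad pair. Let $J$ be a minimal 2-connected subgraph of it that contains $X$ and has no bad pair.

For every pair $Z$, the graph $J-Z$ has at most six components. Otherwise some component misses $X$, and deleting it leaves $J$ 2-connected. The deletion creates no bad pair $Z'$, since a path through this component can be rerouted through another one that avoids $Z'$. This contradicts minimality.

For $m=3$, this is condition (i) with $N=6$. In the other case, let $2\le|Z|<m$. Each component of $J-Z$ has at least two neighbours in $Z$. At most six components have a given pair as their neighbourhood, and fewer than $s$ are adjacent to all vertices of a given triple. So (i) holds with $N=6m^2+sm^3$.

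These values of $N$ do not depend on $M$. We may therefore take $M=M(m,N)$, and then choose $\delta$ so small that $x(J)<1/4$. □

Finally, take $k=\max\{3,\lceil\sqrt{\log n}\rceil\}$ and apply Corollary 3.3 to $\varepsilon$-bundles. By Lemmas 4.1 and 4.2, the gap is

$$O\Big(\log t\Big(\sqrt{\log n}+\frac{\log n}{\log\log n}\Big)\Big).$$

Every proper minor-closed class excludes some $K_t$, and a graph with no $K_{3,s}$ minor has no $K_{s+3}$ minor. This proves Theorem 1.1(c).
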